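# ROOT-$n$ ESTIMATION IN DERIVATIVE FAMILIES WHEN THE COVARIATES ARE COLLINEAR

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** When covariates fill a cube, whether a regression function can be estimated root-$n$ consistently depends on which of its partial derivatives are observed. We ask which derivative families keep this property when the covariates are strongly dependent or exactly collinear. The function is assumed to lie in a Sobolev space of sufficiently high order, and squared error is integrated against the design distribution. Suppose that all partials which differentiate at most once in each variable are observed. We show that one penalised least-squares estimator then has risk at most $C/n$, uniformly over all log-concave designs in the cube and all Gaussian copulas, singular ones included. For the uniform design on a convex set of dimension $d$, these partials up to order $k$ give the root-$n$ rate if and only if $k>d/2$. Smaller families are fragile. Although $p+1$ types of observation suffice on the $p$-dimensional cube, a family that works on every convex design needs more than $2^{\sqrt{p/8}-3/2}$ types. Moreover, if $p\ge 2m+2$, an arbitrarily small $C^m$ perturbation of one face of a box can destroy the root-$n$ rate given by the mixed partials.

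**KEYWORDS.** Nonparametric regression, partial derivative data, multicollinearity, singular design, log-concave distribution, Gaussian copula, penalised least squares, rates of convergence.

**SHORT TITLE.** Collinear covariates.

## 1. INTRODUCTION

Data on derivatives, such as the factor demands that accompany observations on costs, can remove the curse of dimensionality. Two kinds of derivative family are known to allow a function $g$ of $p$ variables to be estimated at the parametric rate. Hall and Yatchew (2007) showed that it is enough to observe the $2^p$ partials in which no variable is repeated. We call these partials *square-free*. Hall and Yatchew (2008) found a much smaller family: $g$ itself and $p$ pure partials $\partial^{\gamma_i}g/\partial x_i^{\gamma_i}$, with $\sum_i\gamma_i^{-1}<2$. They stressed that the root-$n$ property can be read off from the list of observed derivatives.

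Both results concern designs that fill a cube. So do the later minimax results of Dai and Chien (2017) and Dai (2022), which use lattices, or densities bounded away from zero on a product domain. Economic covariates seldom behave in this way. Shares add to one, prices move together, and many regressors may be driven by a few factors. For level data alone, a design of lower dimension is known to be helpful (Bickel and Li, 2007). Its effect on the value of derivative data does not seem to have been studied.

A bivariate example shows what can go wrong. Data on $g$, $\partial_1^2g$ and $\partial_2^2g$ give the root-$n$ rate on the square. Now let the design lie on the diagonal, and put

$$g(x)=F(u)-\tfrac18(x_1-x_2)^2F''(u),\qquad u=\tfrac12(x_1+x_2).$$

On the diagonal $g=F$, and both observed derivatives vanish, whatever the smooth function $F$. We are left with ordinary nonparametric regression.

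The square-free family appears to face the same difficulty. If $x_1+x_2+x_3=1$ and we eliminate $x_3$, then the mixed partial of the resulting bivariate function is $(\partial_1-\partial_3)(\partial_2-\partial_3)g$. This involves $\partial_3^2g$, which is not observed. Nor can we integrate over boxes, since the design region contains none.

Our main result is that the square-free family nevertheless retains the root-$n$ rate for every log-concave design in the cube. The constant is bounded uniformly over these designs, so it does not blow up as collinearity is approached. The estimator uses no knowledge of the design distribution or its dimension, and has no smoothing parameter to be selected. To our knowledge the conclusion is new even for a fixed ball or simplex of general dimension.

We also find the order of derivative that is needed on a convex design. It is governed by the dimension $d$ of the design, rather than by $p$. For instance, first partials and mixed second partials suffice for any number of covariates that are uniformly distributed on a three-dimensional convex set. Finally, we show that the bivariate example is typical of small families: no family of size polynomial in $p$ works on all convex designs.

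Section 2 gives the model. Section 3 defines the estimator and a constant which decides root-$n$ consistency. Section 4 bounds that constant, and Section 5 treats cases where it is infinite. Proofs are in the appendices.

We write $|\beta|=\sum_i\beta_i$, and identify a set $S\subseteq\{1,\dots,p\}$ with its indicator vector. Thus $g^S$ is a square-free partial. The subvector of $x$ indexed by $S$ is $x_S$. The letters $c$ and $C$ denote positive constants whose values may change.

## 2. MODEL

Let $B$ be a finite set of $p$-vectors of nonnegative integers which contains zero, and put $K=\max_{\beta\in B}|\beta|$. We observe

$$Y_{\beta i}=g^\beta(X_i)+\varepsilon_{\beta i},\qquad \beta\in B,\quad 1\le i\le n,\tag{2.1}$$

where $g^\beta=\partial_1^{\beta_1}\cdots\partial_p^{\beta_p}g$. The $X_i$ are independent, with distribution $\mu$ on $[0,1]^p$. The errors are independent of one another and of the design, with mean zero and known variances $\sigma_\beta^2\in(0,\infty)$. The square-free families are

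$$B_k=\{\beta\in\{0,1\}^p:\ |\beta|\le k\}.$$

We assume that $g$ lies in the Sobolev space $H=H^s(\mathbb R^p)$, for an integer $s>K+p/2$, and denote its norm by $\|\cdot\|$. Members of $H$ have bounded, continuous derivatives up to order $K$. Given $\rho>0$, the minimax risk under normal errors is

$$R_n=R_n(B,\mu)=\inf_{\tilde g}\ \sup_{\|g\|\le\rho}E\int(\tilde g-g)^2\,d\mu .$$

The estimators in this infimum may depend on $\mu$. Normality is used only for lower bounds. We say that *root-$n$ consistency fails by a power* if, for some $c>0$, $R_n\ge n^{-1+c}$ for all large $n$.

A distribution is *log-concave, of dimension $d$*, if it has a log-concave density with respect to Lebesgue measure on a $d$-dimensional affine subspace. A *convex design* is the uniform distribution on a compact convex set $\Omega\subseteq[0,1]^p$ of dimension $d\ge1$. The case $d<p$ is that of exact collinearity.

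## 3. THE ESTIMATOR AND ITS BASIC PROPERTIES

*3.1. Definition of $\hat g$.* By Sobolev's inequality we may fix $\lambda$ such that $\sum_{\beta\in B}\sigma_\beta^{-2}f^\beta(x)^2\le\lambda\|f\|^2$ for all $f\in H$ and all $x$. Let $\hat g$ minimise

$$\sum_{\beta\in B}\sigma_\beta^{-2}\sum_{i=1}^n\{Y_{\beta i}-f^\beta(X_i)\}^2+\lambda\|f\|^2\tag{3.1}$$

over $f\in H$. This is the weighted criterion of Hall and Yatchew (2008), with the frequency cut-off replaced by a penalty, as in Dai and Chien (2017). Here the penalty depends on neither $n$ nor $\mu$.

*3.2. The variance constant.* Put

$$Q(f)=\sum_{\beta\in B}\sigma_\beta^{-2}\int(f^\beta)^2\,d\mu .$$

Call $f_1,\dots,f_r\in H$ *admissible* if $Q(\sum_a\alpha_af_a)\le\sum_a\alpha_a^2$ for all $\alpha\in\mathbb R^r$. Define

$$V(B,\mu)=\sup\ \sum_{a=1}^r\int f_a^2\,d\mu,\tag{3.2}$$

the supremum being over all finite admissible families. This is the population version of the quantity "$n$ var" of Hall and Yatchew (2008), maximised over all finite bases.

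**Theorem 3.1.** *For every distribution $\mu$ on $[0,1]^p$, every $g\in H$ and every $n\ge1$,*

$$E\int(\hat g-g)^2\,d\mu\le5\max(1,\lambda\|g\|^2)\,\frac{V(B,\mu)}n .\tag{3.3}$$

*For every admissible family,*

$$R_n\ge\frac{\sum_a\int f_a^2\,d\mu}{n+\pi^2\rho^{-2}\,r\sum_a\|f_a\|^2}.\tag{3.4}$$

*Consequently $R_n=O(n^{-1})$ if and only if $V(B,\mu)<\infty$.*

The proof, in Appendix A.1, uses established tools. Our main task is to bound $V$.

## 4. LOG-CONCAVE AND CONVEX DESIGNS

*4.1. An expansion that stays inside the design region.* Let $Z$ be a $p$-vector with log-concave distribution $\nu$, of dimension $d$. Given a set $S$ and a point $z$, draw $Y$ from the conditional distribution of $Z$ given $Z_S=z_S$. Independently, draw $U$ uniformly from $[0,1]$. For $j\notin S$ define

$$E_Sh(z)=E\,h(Y),\qquad T_{S,j}h(z)=E\big[(z_j-Y_j)\,h\{z+U(Y-z)\}\big].$$

The coordinates in $S$ are constant on the segment from $z$ to $Y$. Therefore differentiating $g^S$ along that segment never repeats a variable, and

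$$g^S=E_Sg^S+\sum_{j\notin S}T_{S,j}\,g^{S\cup\{j\}}.\tag{4.1}$$

For a sequence $J=(j_1,\dots,j_l)$ of distinct indices, write $S(J)$ for its set of entries, and put

$$T_J=T_{\emptyset,j_1}T_{\{j_1\},j_2}\cdots T_{\{j_1,\dots,j_{l-1}\},j_l}.$$

For the empty sequence, $T_J$ is the identity. Iterating (4.1) gives, for $k\le d$,

$$g=\sum_{|J|<k}T_JE_{S(J)}\,g^{S(J)}+\sum_{|J|=k}T_J\,g^{S(J)}.\tag{4.2}$$

The first step is the classical proof of Poincaré's inequality on a convex set (Gilbarg and Trudinger, 1983, section 7.8). The later steps repeat it within successively smaller sections.

Two bounds make (4.2) useful. Acting on functions of $z_{S(J)}$, the operator $T_J$ has a kernel bounded by 1 with respect to Lebesgue measure. It is also bounded on $L_1(\nu)$. When the bounds are multiplied, the design density cancels.

*4.2. Uniform root-$n$ consistency.* Square-free partials are compatible with transformations of the individual covariates. We can therefore allow designs satisfying the following condition.

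> (a) $Z$ is log-concave, of dimension $d$. (b) $\operatorname{var}(Z_j\mid Z_S)\le1$ almost surely, for all $j$ and $S$, including $S=\emptyset$. (c) $\mu$ is the distribution of $(\psi_1(Z_1),\dots,\psi_p(Z_p))$, where $\psi_j$ maps an interval $I_j$ containing the support of $Z_j$ into $[0,1]$, has a bounded continuous derivative, and satisfies $b_j=\int_{I_j}(\psi_j')^2<\infty$. $\qquad$ (4.3)

**Theorem 4.1.** *If (4.3) holds and $B\supseteq B_d$, then*

$$V(B,\mu)\le C_d\sum_{|S|\le d}\sigma_S^2\prod_{j\in S}b_j,\tag{4.4}$$

*where $C_d$ depends only on $d$. In particular, if $B=B_p$, then for all $n\ge1$,*

$$\sup_\mu\ \sup_{\|g\|\le\rho}\ E\int(\hat g-g)^2\,d\mu\le\frac{C_p'\max(1,\lambda\rho^2)}n\sum_{\beta\in B}\sigma_\beta^2,$$

*where $C_p'$ depends only on $p$, and $\mu$ ranges over all log-concave distributions on $[0,1]^p$ and all Gaussian copulas, singular or not.*

For a log-concave design we take each $\psi_j$ to be the identity on $[0,1]$. For a Gaussian copula we take $\psi_j$ to be the standard normal distribution function, so that $b_j=1/(2\sqrt\pi)$. After rescaling, (4.3) also covers factor models $X_j=\psi_j(a_j^{\mathrm T}W)$, with $W$ bounded and log-concave and $\psi_j$ continuously differentiable. Their supports are in general curved.

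Two extensions follow directly from (3.2). If $c\le d\mu'/d\mu\le C$, then $V(B,\mu')\le(C/c)V(B,\mu)$. If $\mu$ is a finite mixture of $\mu_1,\dots,\mu_N$, then $V(B,\mu)\le\sum_iV(B,\mu_i)$, whatever the weights. Hence $B_p$ also gives the root-$n$ rate on every polyhedron, convex or not, when the density is bounded away from zero and infinity.

If $\mu$ is known and log-concave, the Sobolev assumption can be dropped. Appendix A.3 constructs square-integrable kernels $k_S$ for which

$$n^{-1}\sum_{i=1}^n\sum_{|S|\le d}k_S(x,X_i)\,Y_{Si}$$

is unbiased for $g(x)$, for $\mu$-almost every $x$. Its risk is $O(n^{-1})$ whenever the $g^S$ with $|S|\le d$ exist and are continuous.

*4.3. The order of derivative that is needed.* On convex designs, about half the order used in Theorem 4.1 is enough, and no lower order will do.

**Theorem 4.2.** *Let $\mu$ be a convex design of dimension $d$, and let $B=B_k$.*

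*(i) If $2k>d$, then $R_n\asymp n^{-1}$.*

*(ii) If $2k=d$, then $R_n\asymp n^{-1}\log n$.*

*(iii) If $2k<d$, then root-$n$ consistency fails by a power.*

*The upper bounds in (i) and (ii) are attained by $\hat g$, with constants that do not depend on the convex set. The lower bounds hold for every family whose members satisfy $|\beta|\le k$, square-free or not.*

The logarithmic variance found by Hall and Yatchew (2008) for first partials on the square corresponds to $p=d=2$ and $k=1$.

## 5. CASES WHERE ROOT-$n$ CONSISTENCY IS LOST

*5.1. Small families.* Derivatives of high order cannot make up for a shortage of derivatives that involve many different covariates.

**Theorem 5.1.** *In each of the following cases there is a convex design on which root-$n$ consistency fails by a power. Here $t\ge0$ is an integer.*

*(i) $p\ge2$, and $B$ consists of zero and the vectors $(\gamma_1,0,\dots,0),\dots,(0,\dots,0,\gamma_p)$, where the positive integers $\gamma_i$ are not all equal to 1.*

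*(ii) $p\ge(2t+1)^2$, and each member of $B$ has at most $t$ nonzero components, which may be arbitrarily large.*

*(iii) $p\ge2(2t+1)^2$ and $\#B\le2^t$.*

For $p\ge2$, part (i) includes every pure family satisfying $\sum_i\gamma_i^{-1}<2$. By part (iii), a family that gives the root-$n$ rate on all convex designs has more than $2^{\sqrt{p/8}-3/2}$ members.

The designs in the proof are exactly collinear, but near-collinearity is also damaging. Indeed, admissibility and (3.4) involve $\mu$ only through finitely many integrals of continuous functions. Hence, along any sequence of full-dimensional designs converging weakly to $\mu$, our lower bound for a given $n$ eventually holds up to a factor of 2. No uniform bound like that in Theorem 4.1 is possible for these families, even among full-dimensional convex designs.

*5.2. Nonconvex regions.* In high dimensions, a given finite degree of smoothness of the boundary is no substitute for convexity. Write $x=(x',x_p)$.

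**Theorem 5.2.** *Let $m\ge1$, $p\ge2m+2$ and $0<\eta<\frac12$. There is a nonnegative function $w$ on $[0,1]^{p-1}$, with $C^m$ norm at most $\eta$, such that root-$n$ consistency fails by a power when $B=B_p$ and $\mu$ is uniform on $\{x\in[0,1]^p:\ x_p\le\frac12+w(x')\}$.*

*5.3. Remaining questions.* We have not characterised all families that work on every convex design. Their least size lies between $2^{\sqrt{p/8}-3/2}$ and $\#B_{\lfloor p/2\rfloor+1}$. We also do not know whether Theorem 4.2(i) extends to all log-concave designs when $d/2<k<d$.

## A. APPENDICES

*A.1. Proof of Theorem 3.1.* The upper bound adapts the exchangeability argument of Mourtada and Rosasco (2022). Define $W_i:H\to\mathbb R^B$ by $W_if=(f^\beta(X_i)/\sigma_\beta)_{\beta\in B}$, so that $\|W_i\|^2\le\lambda$. Put

$$A=\lambda I+\sum_{i=1}^nW_i^*W_i,\qquad\bar A=E(A).$$

Then $\langle f,\bar Af\rangle=\lambda\|f\|^2+nQ(f)$. Also $\hat g-g=A^{-1}(\sum_iW_i^*e_i-\lambda g)$, where $e_i=(\varepsilon_{\beta i}/\sigma_\beta)_{\beta\in B}$.

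Let $v\in H$ represent evaluation at $x$. Conditional on the design, the mean squared error at $x$ is at most

$$\sum_i|W_iA^{-1}v|^2+\lambda^2\|g\|^2\|A^{-1}v\|^2\le\max(1,\lambda\|g\|^2)\,\langle v,A^{-1}v\rangle .$$

Put $q=E\langle v,A^{-1}v\rangle$. Draw one more design point, and write $W=W_{n+1}$ and $A_+=A+W^*W$. The identity $WA^{-1}=(I+WA^{-1}W^*)WA_+^{-1}$ gives $|WA^{-1}v|\le2|WA_+^{-1}v|$. By exchangeability,

$$nE|WA^{-1}v|^2\le4E\sum_{i=1}^{n+1}|W_iA_+^{-1}v|^2\le4E\langle v,A_+^{-1}v\rangle\le4q .$$

Since also $\lambda E\|A^{-1}v\|^2\le q$, we have $E\langle A^{-1}v,\bar AA^{-1}v\rangle\le5q$. The Cauchy–Schwarz inequality now yields $q^2\le5q\,\langle v,\bar A^{-1}v\rangle$. Therefore

$$E\{\hat g(x)-g(x)\}^2\le5\max(1,\lambda\|g\|^2)\,\sup_{f\ne0}\frac{f(x)^2}{\lambda\|f\|^2+nQ(f)}.\tag{A.1}$$

The supremum equals $\sum_af_a(x)^2$, where $(f_a)$ is an orthonormal basis of $H$ for the inner product $\langle\cdot,\bar A\,\cdot\rangle$. Every finite subfamily of $(n^{1/2}f_a)$ is admissible. Integrating (A.1) gives (3.3).

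For (3.4), note that an orthogonal transformation of $(f_1,\dots,f_r)$ preserves admissibility and both sums in (3.4). We may thus assume the $f_a$ orthogonal in $L_2(\mu)$. Let $g=\sum_a\alpha_af_a$, where the $\alpha_a$ are independent with density $\tau^{-1}\cos^2\{\pi\alpha/(2\tau)\}$ on $[-\tau,\tau]$, and $\tau^2=\rho^2/(r\sum_a\|f_a\|^2)$. Then $\|g\|\le\rho$.

The Fisher information for $\alpha_a$ is $nQ(f_a)\le n$, and that of its prior is $\pi^2/\tau^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error below by the reciprocal of their sum. Projecting $\tilde g$ onto each $f_a$ that is nonzero in $L_2(\mu)$, and summing over $a$, gives (3.4). ∎

*A.2. Lemma 1.* *Let $X$ and $Y$ be independent, with a common log-concave distribution $\nu$ of dimension at most $d$, and let $U$ be independent of them and uniform on $[0,1]$. If $\ell$ is linear and $\operatorname{var}\ell(X)\le1$, then for all measurable $h\ge0$,*

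$$E\big[\,|\ell(X-Y)|\;h\{X+U(Y-X)\}\big]\le\kappa\int h\,d\nu,$$

*where $\kappa$ depends only on $d$.*

*Proof.* Dimension zero is trivial. Otherwise, after an affine change of variables, $\nu$ has a density $q$ on $\mathbb R^e$, $e\le d$, with zero mean and identity covariance, and $|\ell(w)|\le|w|$. All such log-concave densities satisfy $q(x)\le C\exp(-c|x|)$, with constants depending only on $e$ (Fresen, 2013; Kim and Samworth, 2016).

Write $x=z-uw$ and $y=z+(1-u)w$. The map $(z,w)\mapsto(x,y)$ has unit Jacobian. By symmetry between $u$ and $1-u$, it suffices to prove

$$\int_0^{1/2}\!\!\int|w|\,q(x)\,q(y)\,dw\,du\le Cq(z).$$

Log-concavity gives $q(x)^{1-u}q(y)^u\le q(z)$. For $\frac13\le u\le\frac12$ it follows that

$$q(x)q(y)\le q(z)\,q(x)^uq(y)^{1-u}\le Cq(z)\exp(-c|w|/3),$$

which is enough. For $u\le\frac13$ put $\theta=u/(1-u)\in[u,\frac12]$. Then

$$q(x)q(y)\le q(z)^{1+\theta}q(y)^{1-\theta}\le Cq(z)\exp(-cu|z|-c|y|/2).$$

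Change variable from $w$ to $y$, and use $|w|\le\frac32(|y|+|z|)$. The inner integral is at most $Cq(z)(1+|z|)\exp(-cu|z|)$, and its integral over $u$ is at most $Cq(z)$. ∎

*A.3. Proof of Theorem 4.1.* Let $T^+_{S,j}$ be defined like $T_{S,j}$, with $|z_j-Y_j|$ in place of $z_j-Y_j$. Let $T_J^+$ be the corresponding product. Conditional distributions of $Z$ given $Z_S$ are log-concave. Applying Lemma 1 to them, and using (4.3)(b), shows that $T^+_{S,j}$ has norm at most $\kappa$ on $L_1(\nu)$. Hence

$$\int T_J^+h\,d\nu\le\kappa^{|J|}\int h\,d\nu\qquad(h\ge0).\tag{A.2}$$

Next suppose that $h\ge0$ depends only on $(z_S,z_j)$. The substitution $t=z_j+U(Y_j-z_j)$ absorbs the factor $|z_j-Y_j|$, and gives

$$T^+_{S,j}h(z)\le\int_{\mathbb R}h(z_S,t)\,dt .$$

The right-hand side depends only on $z_S$, so the argument can be repeated. Thus, if $S=S(J)$ and $h\ge0$ depends only on $z_S$,

$$T_J^+h(z)\le\int_{\mathbb R^S}h(t)\,dt .\tag{A.3}$$

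If one coordinate listed in $J$ is an affine function of its predecessors on the support of $\nu$, then $T_J=0$. We discard such sequences. For the remaining nonempty ones, $Z_S$ has a Lebesgue density $q_S$.

By (A.3) and the Radon–Nikodym theorem, $T_J$ acts on functions of $z_S$ through a jointly measurable kernel, $T_Jh(z)=\int K_J(z,t)h(t)\,dt$. By (A.3) and (A.2), almost everywhere,

$$|K_J(z,t)|\le1,\qquad\int|K_J(z,t)|\,\nu(dz)\le\kappa^{|S|}q_S(t).\tag{A.4}$$

Let $f\in H$, and write $\psi(z)=(\psi_1(z_1),\dots,\psi_p(z_p))$. For $|S|\le d$, the function $f\circ\psi$ has the bounded partial

$$(f\circ\psi)^S(z)=f^S\{\psi(z)\}\prod_{j\in S}\psi_j'(z_j).$$

Apply (4.2) to $f\circ\psi$ with $k=d$; all terms are defined in $L_1(\nu)$, by (A.2). If $|J|=d$ and $J$ has not been discarded, then $Z_{S(J)}$ determines $Z$, so $E_{S(J)}$ is the identity. Therefore, for $\nu$-almost all $z$,

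$$f\{\psi(z)\}=\sum_{|S|\le d}\int k_S(z,y)\,f^S\{\psi(y)\}\,\nu(dy),\tag{A.5}$$

where $k_\emptyset=1$ and otherwise

$$k_S(z,y)=\sum_{J:\,S(J)=S}\frac{K_J(z,y_S)}{q_S(y_S)}\prod_{j\in S}\psi_j'(y_j).$$

By (A.4), the squared $L_2(\nu\times\nu)$ norm of each summand is

$$\int_{\{q_S>0\}}\frac{\int K_J(z,t)^2\,\nu(dz)}{q_S(t)}\prod_{j\in S}\psi_j'(t_j)^2\,dt\le\kappa^{|S|}\prod_{j\in S}b_j .\tag{A.6}$$

Finally, let $f_1,\dots,f_r$ be admissible. Apply the Cauchy–Schwarz inequality to (A.5) with $f=\sum_a\alpha_af_a$, and maximise over unit vectors $\alpha$. This gives

$$\sum_af_a\{\psi(z)\}^2\le\sum_{|S|\le d}\sigma_S^2\int k_S(z,y)^2\,\nu(dy).$$

Integrating over $z$ proves (4.4), with $C_d=(d!)^2\max(1,\kappa)^d$. The last assertion of the theorem follows from (3.3). ∎

*A.4. Upper bounds in Theorem 4.2.* All constants in this subsection are independent of $\Omega$. The case $k\ge d$ is covered by Theorem 4.1, so suppose $1\le k<d$, and use (4.2) with $\nu=\mu$. By (A.6), the terms with $|J|<k$ have kernels of bounded $L_2(\mu\times\mu)$ norm.

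Fix a sequence $J$ of length $k$ that has not been discarded. Choose affine coordinates $(t,z)\in\mathbb R^k\times\mathbb R^{d-k}$ on the affine hull of $\Omega$, with $t_i=x_{j_i}$. Let $v(t)$ be the $(d-k)$-dimensional volume of the section of $\Omega$ at $t$. For $y=(t,z)$, write $v(y)=v(t)$. The projection of $\Omega$ onto the $t$-coordinates lies in $[0,1]^k$, so

$$\int_\Omega v(y)^{-1}\,dy\le1.\tag{A.7}$$

The operator $T_J$ is an expectation over a chain

$$P_0=x,\qquad P_i=P_{i-1}+U_i(Y_i-P_{i-1}),\quad1\le i\le k.$$

Here $Y_i$ is uniform on the section of $\Omega$ that shares its first $i-1$ coordinates with $P_{i-1}$. For $a=0,1,\dots$, let $T_{J,a}$ and $T^+_{J,a}$ be the contributions to $T_J$ and $T_J^+$ from the event $2^{-a-1}<\max_iU_i\le2^{-a}$. We claim that $T^+_{J,a}$ has a kernel $L_a$, with respect to Lebesgue measure on $\Omega$, such that

$$L_a(x,y)\le\frac{C\,2^{a(d-k)}}{v(y)},\qquad\int_\Omega L_a(x,y)\,dx\le C\,2^{-ak}.\tag{A.8}$$

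For the first bound, replace each variable $U_i$ in turn by $t_i$, the $i$th coordinate of $P_i$. The Jacobians cancel the weights in $T_J^+$, and later steps leave $t_i$ unchanged. We obtain

$$T^+_{J,a}h(x)=\int E_t\{1_{\mathcal E}\,h(t,z(P_k))\}\,dt .$$

Under $E_t$ the $Y_i$ are independent, and $Y_i$ is uniform on the section $F_i$ of $\Omega$ whose first $i-1$ coordinates are $t_1,\dots,t_{i-1}$. The $U_i$ are now determined by $x$, $t$ and the first $k$ coordinates of $Y_1,\dots,Y_k$. The event $\mathcal E$ is that they all lie in $[0,1]$, with maximum in $(2^{-a-1},2^{-a}]$.

Condition on those first $k$ coordinates. The vectors $z(Y_i)$ are then independent, and uniform on sets of volumes $v(Y_i)$. Moreover

$$z(P_k)=c_0\,z(x)+\sum_{i=1}^kc_i\,z(Y_i),\qquad c_0=\prod_{l=1}^k(1-U_l),\quad c_i=U_i\prod_{l>i}(1-U_l).$$

On $\mathcal E$ we have $\sum_{i\ge1}c_i=1-c_0\ge\max_iU_i$, so some $c_i$ with $i\ge1$ exceeds $2^{-a-1}/k$. The conditional density of $z(P_k)$ is therefore at most $C2^{a(d-k)}\sum_iv(Y_i)^{-1}$.

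Now $E_t\,v(Y_i)^{-1}$ is the volume of the projection of $F_i$ onto the coordinates $t_i,\dots,t_k$, divided by the volume of $F_i$. Rogers and Shephard (1958) proved that, for a convex body $F\subset\mathbb R^l\times\mathbb R^e$, the volume of its projection onto $\mathbb R^l$, times the volume of any section parallel to $\mathbb R^e$, is at most $\binom{l+e}{e}\operatorname{vol}(F)$. One such section of $F_i$ has volume $v(t)$. Hence $E_t\,v(Y_i)^{-1}\le2^d/v(t)$, which proves the first bound in (A.8).

For the second bound, let $X$ and $Y$ be independent and uniform on a convex set of dimension at most $d$. For each fixed $u\in[0,1]$, the density of $(1-u)X+uY$ is at most $2^d$ times the uniform density. Since $|x_j-Y_j|\le1$, each factor of $T_J^+$, restricted to $U\le2^{-a}$, has norm at most $2^{d-a}$ on $L_1(\mu)$. Multiplying the $k$ bounds completes the proof of (A.8).

By (A.7) and (A.8), for $a\le b$,

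$$\iint L_aL_b\,dx\,dy\le C\,2^{a(d-2k)}\,2^{-(b-a)k}.\tag{A.9}$$

Since $\mu$ is uniform, the $L_2(dx\,dy)$ norm of a kernel taken with respect to Lebesgue measure equals the $L_2(\mu\times\mu)$ norm of the corresponding kernel taken with respect to $\mu$.

If $2k>d$, then (A.9) is summable over $a\le b$. Thus every term in (4.2) has a kernel of bounded norm. The final step of A.3 gives $V(B_k,\mu)\le C$, and (3.3) applies.

If $2k=d$, then (A.9) shows that the kernel of $\sum_{a<N}T_{J,a}$ has squared norm at most $CN$. The remainder satisfies $|\sum_{a\ge N}T_{J,a}h|\le2^{-Nk}\sup|h|$. Hence, for almost every $x$ and all $f\in H$,

$$f(x)^2\le D_N(x)\,Q(f)+C\,2^{-2N}\|f\|^2,\qquad\text{where }\int D_N\,d\mu\le CN .$$

The null set can be chosen independently of $f$ because $H$ is separable. Taking $N=\lceil\log_2n\rceil$ and using (A.1) bounds the risk by $Cn^{-1}\log n$, for $n\ge2$. ∎

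*A.5. Lemma 2.* *Let $\mu$ be a convex design of dimension $d$, and let $L$ be the linear space parallel to its affine hull. Suppose that $0\le2t<d$, and that some $G\in C_c^\infty(\mathbb R^p)$, not identically zero on $L$, satisfies $G^\beta=0$ on $L$ for all $\beta\in B$ with $|\beta|>t$. Then root-$n$ consistency fails by a power.*

*Proof.* For small $h$, choose $r\asymp h^{-d}$ points $x_a\in\Omega$ such that the functions $G\{(x-x_a)/h\}$ have disjoint supports, which meet the affine hull only inside $\Omega$. Each function has $Q\le Ch^{d-2t}$, and its square has integral $ch^d$. Hence the functions

$$f_a(x)=c\,h^{t-d/2}\,G\{(x-x_a)/h\}$$

are admissible for small $c$, and $\sum_a\int f_a^2\,d\mu\ge ch^{2t-d}\ge ch^{-1}$. Also $r\sum_a\|f_a\|^2\le h^{-C}$. Take $h=n^{-1/C}$ in (3.4). ∎

*A.6. Lower bounds in Theorem 4.2.* For (i), apply (3.4) to one function that is constant and nonzero on the cube. For (iii), apply Lemma 2 with $t=k$ and any $G$ such that $G(0)\ne0$.

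For (ii), choose an affine map $z:\mathbb R^p\to\mathbb R^d$ with $z(\Omega)\supseteq[0,1]^d$. Choose $\chi\in C_c^\infty(\mathbb R^p)$ whose restriction to $\Omega$ is nonzero and supported where $z\in(0,1)^d$. Put

$$f_j(x)=c\,|j|^{-d/2}\chi(x)\cos\{2\pi j^{\mathrm T}z(x)\},\qquad j\in\{1,\dots,N\}^d .$$

All observed derivatives have order at most $d/2$. By Leibniz's rule and Parseval's identity, the family is admissible for a small $c$ not depending on $N$. The Riemann–Lebesgue lemma gives $\sum_j\int f_j^2\,d\mu\ge c\log N$. Also $N^d\sum_j\|f_j\|^2\le N^C$ for $N\ge2$. Take $N=\lfloor n^{1/C}\rfloor$ in (3.4). ∎

*A.7. Lemma 3.* *Let $m\ge2t+1$ and $b\in\mathbb R$. Let $A$ be a polynomial in $\zeta_1,\dots,\zeta_m$, and put $P=(b-\sum_i\zeta_i)A$. If $P^S\equiv0$ whenever $|S|=t+1$, then $A^S\equiv0$ whenever $|S|=t$.*

Sparse polynomials that are constant on a hyperplane have been studied in connection with CR maps; see Lebl and Peters (2011). We need only this elementary fact about them.

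*Proof.* We use induction on $t$. If $t=0$, then $P$ is constant and vanishes on a hyperplane, so $A=0$.

Let $t\ge1$, take $i\ne j$, and put $D=\partial_i-\partial_j$. Then $DP=(b-\sum_l\zeta_l)\,DA$, and $(DP)^S=0$ for every $t$-set $S$ avoiding $i$ and $j$. Fix $\zeta_i$ and $\zeta_j$, and apply the inductive hypothesis in the other $m-2$ variables. It gives $A^{S\cup\{i\}}=A^{S\cup\{j\}}$ for every $(t-1)$-set $S$ avoiding $i$ and $j$.

Any two $t$-sets are connected by such exchanges. Hence all $A^S$ with $|S|=t$ equal one polynomial, $a$ say. For a $(t+1)$-set $S$ containing 1,

$$0=P^S=\Big(b-\sum_l\zeta_l\Big)\partial_1a-(t+1)a .$$

If $a\neq0$ had degree $e$ in $\zeta_1$, then the coefficient of $\zeta_1^e$ on the right would be $-(e+t+1)$ times that in $a$, a contradiction. Thus $a=0$. ∎

*A.8. Proof of Theorem 5.1.* We begin with a construction. Let $\Pi=\{\zeta\in\mathbb R^m:\sum_i\zeta_i=1\}$. Let $\Gamma$ be a finite set of multi-indices such that

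$$\text{the constant 1 is not a linear combination, on }\Pi,\text{ of the monomials }\zeta^\beta,\ \beta\in\Gamma.\tag{A.10}$$

Point evaluations span the dual of any finite-dimensional space of functions. Hence there are finitely many points $\zeta_{(l)}\in\Pi$ and reals $c_l$ with $\sum_lc_l=1$ and $\sum_lc_l\zeta_{(l)}^\beta=0$ for all $\beta\in\Gamma$.

Take a nonzero $F\in C_c^\infty(\mathbb R)$. Take $\chi\in C_c^\infty(\mathbb R^m)$ equal to 1 near $\{(u,\dots,u):u\in\operatorname{supp}F\}$, and put $G_0(x)=\chi(x)\sum_lc_lF(\zeta_{(l)}^{\mathrm T}x)$. Then

$$G_0^\beta(u,\dots,u)=F^{(|\beta|)}(u)\sum_lc_l\,\zeta_{(l)}^\beta .$$

Thus, on the diagonal, $G_0$ equals $F$, and $G_0^\beta$ vanishes for each $\beta\in\Gamma$.

In the designs below some covariates are held fixed at $\frac12$. We multiply our function by a compactly supported smooth function of those coordinates that equals 1 near zero. Every derivative involving one of them then vanishes on $L$.

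(i) Suppose $\gamma_1\ge2$. Let $X_1=X_2$ be uniform on $[0,1]$, and hold the other covariates fixed. An identity $a\zeta^{\gamma_1}+b(1-\zeta)^{\gamma_2}\equiv1$ would force $a=b=1$, on taking $\zeta=0$ and $\zeta=1$, and would then fail at $\zeta=\frac12$. So (A.10) holds for $\Gamma=\{(\gamma_1,0),(0,\gamma_2)\}$. Lemma 2 applies, with $d=1$ and $t=0$.

(ii) Put $m=2t+1$. Let $\Gamma$ consist of all multi-indices of order at most $K$ that have at most $t$ nonzero components and are not square-free. Suppose (A.10) were false. Then some polynomial $P=1-\sum_{\beta\in\Gamma}a_\beta\zeta^\beta$ would vanish on $\Pi$, and so factor as $(1-\sum_i\zeta_i)A$. No monomial of $P$ involves $t+1$ variables, so Lemma 3 gives $A^S=0$ for $|S|=t$.

On the other hand, $P\equiv1$ modulo $\zeta_1^2,\dots,\zeta_m^2$. Therefore $A\equiv\sum_{j=0}^m(\sum_i\zeta_i)^j$ modulo these squares, whence $A^S(0)=|S|!\neq0$. This contradiction establishes (A.10).

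Now divide $m^2$ of the covariates into $m$ groups of size $m$. Let the covariates within each group be equal, let the $m$ common values be independent and uniform on $[0,1]$, and hold the other covariates fixed. This is a convex design of dimension $d=2t+1$. Let $G$ be the product of one copy of $G_0$ for each group and the cut-off in the fixed coordinates. If $\beta\in B$ and $|\beta|>t$, then $\beta$ is not square-free. Either it involves a fixed covariate, or its restriction to some group lies in $\Gamma$. In both cases $G^\beta=0$ on $L$, and Lemma 2 applies.

(iii) Choose a set $R$ of $(2t+1)^2\le p/2$ covariates uniformly at random. A given set of at least $t+1$ covariates lies in $R$ with probability at most $2^{-t-1}$. Since $\#B\le2^t$, there is an $R$ for which every member of $B$ supported in $R$ has at most $t$ nonzero components. Use the construction in (ii) on $R$, holding the other covariates fixed. ∎

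*A.9. Proof of Theorem 5.2.* Choose $\phi\in C_c^\infty((-1,1)^{p-1})$ with $0\le\phi\le1$ and $\phi=1$ near zero. Choose $\chi\in C_c^\infty((-2,2)^{p-1})$ equal to 1 on $[-1,1]^{p-1}$. Choose $\upsilon\in C_c^\infty(\mathbb R)$ that vanishes on $(-\infty,0]$ and is positive on $(0,1]$.

For $l\ge l_0$, put $\delta_l=2^{-l}$ and $h_l=\delta_l^{m+1/4}$. Take disjoint slabs of widths $l^{-2}$ in $[0,1]^{p-1}$. In the $l$th slab place $r_l\asymp l^{-2}2^{l(p-1)}$ disjoint cubes of side $4\delta_l$, with centres $y_{la}$. Define

$$w(x')=\sum_{l\ge l_0}\sum_{a=1}^{r_l}h_l\,\phi\{(x'-y_{la})/\delta_l\}.$$

The summands have disjoint supports and $C^m$ norms $O(\delta_l^{1/4})$. The series therefore converges in $C^m$, and its norm is at most $\eta$ if $l_0$ is large.

For fixed $l$, consider the disjointly supported functions

$$f_a(x)=\chi\{(x'-y_{la})/\delta_l\}\;\upsilon\{(x_p-\tfrac12)/h_l\},\qquad1\le a\le r_l .$$

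Within the design region, $f_a$ and its derivatives vanish except in the protrusion above $y_{la}$. There the factor $\chi$ is locally equal to 1. Hence the only square-free partials contributing to $Q(f_a)$ are $f_a$ and $\partial_pf_a$. A change of scale gives $Q(f_a)\le Ch_l^{-2}\int f_a^2\,d\mu$.

Normalise so that $Q(f_a)=1$. The family is then admissible, and $r_l\sum_a\|f_a\|^2\le2^{Cl}$. Since $p\ge2m+2$,

$$\sum_a\int f_a^2\,d\mu\ge c\,r_lh_l^2\ge c\,l^{-2}\,2^{l/2}.$$

Apply (3.4), taking $l$ to be the largest integer with $2^{Cl}\le n$. ∎

## REFERENCES

- BICKEL, P.J. AND LI, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.* **54**, 177–186.
- DAI, X. (2022). Nonparametric estimation via partial derivatives. arXiv:2209.07672.
- DAI, X. AND CHIEN, P. (2017). Minimax optimal rates of estimation in functional ANOVA models with derivatives. arXiv:1706.00850.
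- FRESEN, D. (2013). A multivariate Gnedenko law of large numbers. *Ann. Probab.* **41**, 3051–3080.
- GILBARG, D. AND TRUDINGER, N.S. (1983). *Elliptic Partial Differential Equations of Second Order*, 2nd edn. Berlin: Springer.
- GILL, R.D. AND LEVIT, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.
- HALL, P. AND YATCHEW, A. (2007). Nonparametric estimation when data on derivatives are available. *Ann. Statist.* **35**, 300–323.
- HALL, P. AND YATCHEW, A. (2008). Nonparametric least squares estimation in derivative families. Manuscript; later published in *J. Econometrics* **157** (2010), 362–374.
- KIM, A.K.H. AND SAMWORTH, R.J. (2016). Global rates of convergence in log-concave density estimation. *Ann. Statist.* **44**, 2756–2779.
- LEBL, J. AND PETERS, H. (2011). Polynomials constant on a hyperplane and CR maps of hyperquadrics. *Mosc. Math. J.* **11**, 285–315.
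- MOURTADA, J. AND ROSASCO, L. (2022). An elementary analysis of ridge regression with random design. *C. R. Math. Acad. Sci. Paris* **360**, 1055–1063.
- ROGERS, C.A. AND SHEPHARD, G.C. (1958). Convex bodies associated with a given convex body. *J. London Math. Soc.* **33**, 270–281.
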